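# Sharp Performance Guarantees for Hedging Point Control with Independent Up and Down Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two hedging points of a fluid workcenter can be tuned without knowing the distribution of the server's up and down times, but the optimality of such policies rests on exponential assumptions. We ask how much they can lose otherwise. Rates are constant, and the benchmark is any policy that depends only on the buffer level and server state and feeds at the minimal rate during overflow. For a stable system with independent up and down times, each identically distributed with finite mean, we show that every benchmark is matched by an ordered pair of hedging points within a factor $C_1$ in lost throughput and $C_2$ in overflow. This guarantee holds for all distributions if and only if $1/C_1+1/C_2\le1$. The same bounds hold against all stationary causal policies when the rates follow an observed finite Markov chain, with one hedging point per state. For dependent up and down times, we find the exact condition on the rates under which the customary ordering of the hedging points costs nothing. When it fails, its relative cost can be infinite.

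*Key words:* Manufacturing system, Hedging point, Stochastic fluid model, Performance guarantee

## 1 Introduction

Hedging point policies are the standard way to regulate the flow of parts to an unreliable machine. The source runs at its maximal rate when the buffer is below a threshold and at its minimal rate above it. Such policies are optimal in several models with exponentially distributed up and down times [1],[2],[3]. These include the model of Perkins and Srikant [4], where throughput is traded against the fraction of time the buffer exceeds a level $B$.

Yu and Cassandras [5] showed that perturbation analysis gives unbiased gradient estimates for this trade-off without distributional assumptions. Their policy class, however, is inherited from the exponential model. It has a threshold $z_0$ for the OFF state and a threshold $z_1$ for the ON state, with $z_0\le z_1$. This raises a question that gradient estimation cannot answer. *Once the exponential assumption is dropped, how much is lost by optimizing over this class only?*

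Earlier work on non-exponential machines describes age-dependent optimal controls [6] or computes the best hedging point [7], for convex inventory costs. The overflow cost considered here is not convex. The ordering of optimal hedging points has been studied for Markovian machines [8]. In a related flow control problem, a threshold policy attains the best exponential decay rate of the congestion probability [9], which does not amount to a constant factor at a fixed buffer size. Constant-factor guarantees are known in inventory theory, for instance for capacitated balancing policies [10] and for base-stock policies with lost sales [11], but they concern expected holding and shortage costs. We know of no such guarantee for the trade-off in [4],[5].

Our first contribution is an exact answer for independent up and down times. Take any feedback policy that depends on the buffer level and server state and feeds minimally during overflow. For every $\alpha\in(0,1)$, we construct an ordered pair of hedging points that multiplies its lost throughput by at most $1/\alpha$ and its overflow rate by at most $1/(1-\alpha)$. No better pair of constants is possible, whatever the rates. In particular, the best ordered pair is within a factor 2 of the best such policy for every weighted sum of the two losses. For weighted sums we do not determine the best factor, but we show that it is at least $27/23$.

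The probabilistic step is the classical argument behind Lévy's maximal inequality, run backward in time. The choice of a median threshold also recalls Samuel-Cahn's prophet inequality [12]. The main new ingredient is a matching of travel times, which allows two constant thresholds to suffice although the server has memory.

Our second contribution is to establish how far the guarantee extends. With Markov-modulated rates it holds against every stationary causal policy. With general holding times it can fail against policies that use a clock. With dependent holding times it can fail even against a pair with $z_0>z_1$, and we determine exactly the rates for which this happens.

Section 2 sets up the model. Section 3 gives the guarantee and its sharpness, Section 4 treats Markov-modulated rates, and Section 5 treats dependent holding times. Section 6 lists open problems. All proofs are in the Appendix.

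## 2 System Model and Problem Formulation

We use the Stochastic Fluid Model (SFM) of [5] with constant rates $0<\lambda_{\min}<\lambda_{\max}<\mu$. The server state $s(t)$ alternates between OFF periods ($s=0$) of lengths $X_1,X_2,\dots$ and ON periods ($s=1$) of lengths $Y_1,Y_2,\dots$. It starts OFF, with buffer content $x(0)=0$, and switches finitely often in bounded time. An overflow level $B>0$ is given.

A *feedback policy* is a pair $u=(u_0,u_1)$ of Borel functions $[0,\infty)\to[\lambda_{\min},\lambda_{\max}]$, both equal to $\lambda_{\min}$ on $(B,\infty)$. No monotonicity is assumed. When the server is OFF, the buffer rises at speed $f(x)=u_0(x)$. When it is ON, the buffer falls at speed $g(x)=\mu-u_1(x)$ until it is empty. The server is then *starved*: it is fed at rate $\lambda_{\max}$ and the buffer stays empty.

A *hedging pair* $\mathbf z=(z_0,z_1)\in[0,B]^2$ is the feedback policy with $u_s=\lambda_{\max}$ below $z_s$ and $u_s=\lambda_{\min}$ above it. It is *ordered* if $z_0\le z_1$ and *inverted* otherwise.

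The speeds satisfy $f_-\le f\le f_+$ and $g_-\le g\le g_+$, where
$$f_-=\lambda_{\min},\quad f_+=\lambda_{\max},\quad g_-=\mu-\lambda_{\max},\quad g_+=\mu-\lambda_{\min}.$$
We set $\rho_0=f_-/f_+$ and $\rho_1=g_-/g_+$. The ratio $\sigma=f/g$ lies between $\sigma_-=f_-/g_+$ and $\sigma_+=f_+/g_-$. The times needed to rise from $x$ to $y$ and to fall from $y$ to $x$ are
$$F(x,y)=\int_x^y\frac{dw}{f(w)},\qquad G(x,y)=\int_x^y\frac{dw}{g(w)}.$$

The two metrics are the *Lost Throughput* and the *Overflow Rate*:
$$L(u)=\limsup_{T\to\infty}\frac{g_-}{T}\,E\!\int_0^T\mathbf 1[s(t)=1,\ x(t)=0]\,dt,\qquad R(u)=\limsup_{T\to\infty}\frac1T\,E\!\int_0^T\mathbf 1[x(t)\ge B]\,dt .$$
For a stable buffer, throughput equals the server's mean capacity minus $L$. The long-run version of the problem in [5] is therefore to minimize $L+\gamma R$ for a given penalty $\gamma>0$.

## 3 Guarantees for Independent Holding Times

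### 3.1 Notation and Definitions

Throughout this section we make **Assumption 1**: *All holding times are independent and positive, the $X_n$ are distributed as $X$ and the $Y_n$ as $Y$, and $f_-E[X]<g_+E[Y]<\infty$.* The inequality says that the buffer is stable under minimal feed.

Let $x_k$ be the buffer content at the $k$th switch. It is a *peak* for odd $k$ and a *trough* for even $k$. Then $x_k=\varphi_k(x_{k-1})$, where the $\varphi_k$ are independent, continuous, nondecreasing random maps. Write $\varphi_{k,n}=\varphi_n\circ\dots\circ\varphi_{k+1}$, with $\varphi_{n,n}$ the identity. A *cycle* is an OFF period together with the next ON period. Under minimal feed the troughs are
$$W_0=0,\qquad W_n=(W_{n-1}+f_-X_n-g_+Y_n)^+ .$$

**Lemma 3.1** *If $u_0=u_1=\lambda_{\min}$ above a level $c$, then*
$$x_{2n}\le c+W_n,\qquad x_{2n+1}\le c+W_n+f_-X_{n+1}.\tag{1}$$
*The laws of the troughs and of the peaks increase stochastically to stationary laws $\pi_0$ and $\pi_1$. If $V\sim\pi_1$ is independent of $Y$, then*
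$$L(u)=\frac{g_-\,E\,(Y-G(0,V))^+}{E[X+Y]},\qquad R(u)=\frac{\mu\,E\min\{Y,(V-B)^+/g_+\}}{f_-\,E[X+Y]}.\tag{2}$$

### 3.2 Construction of the Hedging Points

Fix a feedback policy $u$, a reference trough $a$ and a reference peak $b\ge a$. We choose hedging points that reproduce the times $u$ needs to travel between these levels in both directions. Doing so with an ordered pair may require lowering the peak, which is the role of the map $\chi$ below. A tilde marks quantities that belong to the hedging pair.

**Lemma 3.2** *There are an ordered pair $\mathbf z$ and an increasing homeomorphism $\chi$ of $[0,\infty)$, with $\chi(y)\le y$ for $y\ge b$, such that the following holds. Put $\hat F(x,y)=\tilde F(\chi(x),\chi(y))$ and $\hat G(x,y)=\tilde G(\chi(x),\chi(y))$. Then, for $x\le y$,*
$$\hat F(x,y)\ge F(x,y),\quad \hat G(x,y)\le G(x,y)\qquad\text{if } x\ge a,\ y\ge b,\tag{3}$$
$$\hat F(x,y)\le F(x,y),\quad \hat G(x,y)\ge G(x,y)\qquad\text{if } x\le a,\ y\le b.\tag{4}$$

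Set $m_k=a$ for even $k$ and $m_k=b$ for odd $k$. Consider two copies of the system under $u$. At each switch, the first is raised to $m_k$ if it lies below, and the second is lowered to $m_k$ if it lies above:
$$x_0^+=a,\quad x_k^+=\max\{\varphi_k(x_{k-1}^+),m_k\};\qquad x_0^-=0,\quad x_k^-=\min\{\varphi_k(x_{k-1}^-),m_k\}.$$

**Lemma 3.3** *On every sample path, $\chi(x_k^-)\le\tilde x_k\le\chi(x_k^+)$ for all $k$.*

### 3.3 Performance Bounds

Repeatedly raising a monotone system to its median at most doubles its upper tail. We state this fact in a form that also serves in Section 4.

**Lemma 3.4** *Let $\varphi_1,\dots,\varphi_n$ be random nondecreasing maps, let $e_0,\dots,e_n$ be finite-valued random variables, and let $y_0,\dots,y_n$ be real random variables with $y_k\ge\varphi_k(y_{k-1})$. Suppose that each $y_k$ is conditionally independent of $(e_j,\varphi_j)_{j>k}$ given $e_k$. Suppose also that $P(y_k\ge m_k\mid e_k)\ge\beta$, where $m_k$ is a function of $e_k$. Then, for all $y$ and $e$,*
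$$\beta\,P\Big(\max_{0\le k\le n}\varphi_{k,n}(m_k)>y,\ e_n=e\Big)\le P(y_n>y,\ e_n=e).$$
*If instead $y_k\le\varphi_k(y_{k-1})$ and $P(y_k\le m_k\mid e_k)\ge\beta$, the same holds with $\min$ and $<y$ in place of $\max$ and $>y$.*

**Theorem 3.1** *Under Assumption 1, let $u$ be a feedback policy and $\alpha\in(0,1)$. Let $a$ and $b$ be the lower $\alpha$-quantiles of $\pi_0$ and $\pi_1$. Then the ordered pair of Lemma 3.2 satisfies*
$$L(\mathbf z)\le\frac{L(u)}{\alpha},\qquad R(\mathbf z)\le\frac{R(u)}{1-\alpha}.\tag{5}$$
*In particular, for every $\gamma>0$,*
$$\inf_{z_0\le z_1}\,[L(\mathbf z)+\gamma R(\mathbf z)]\le 2\,\inf_u\,[L(u)+\gamma R(u)].\tag{6}$$

**Proof.** See Appendix.

There is no additive error, so the bounds remain informative when starvation and overflow are rare. The holding times may be lattice-valued or have infinite variance.

### 3.4 Sharpness of the Bounds

Theorem 3.1 provides factors $(C_1,C_2)$ whenever $1/C_1+1/C_2\le1$. No other factors are valid, even if inverted pairs are allowed.

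**Theorem 3.2** *Fix any rates $0<\lambda_{\min}<\lambda_{\max}<\mu$ and any $B>0$.*

*(a) Let $C_1,C_2>0$ with $1/C_1+1/C_2>1$. There are finitely supported holding time laws satisfying Assumption 1 and a feedback policy $u$ such that every hedging pair has $L(\mathbf z)>C_1L(u)$ or $R(\mathbf z)>C_2R(u)$.*

*(b) Let $0<C<27/23$. There are such laws, a feedback policy $u$ and a penalty $\gamma>0$ for which every hedging pair has $L(\mathbf z)+\gamma R(\mathbf z)>C\,[L(u)+\gamma R(u)]$.*

**Proof.** See Appendix.

The benchmark in Theorem 3.1 cannot be enlarged to all causal policies.

**Proposition 3.1** *There is a system satisfying Assumption 1 in which a causal policy using a clock has $L=R=0$, while every hedging pair has $L+R>0$.*

## 4 Guarantees for Markov-Modulated Rates

When the observed state is Markovian, this limitation disappears. Let $e(t)$ be a stationary, irreducible, finite-state Markov chain. In state $e$, the service rate is $\mu_e\ge0$ and the feed rate must lie in $[\lambda_{\min,e},\lambda_{\max,e}]$. No order between feed and service rates is assumed. The output rate is $\mu_e$ when $x>0$, and the smaller of $\mu_e$ and the feed rate when $x=0$. Here $L$ is the long-run mean of $\mu_{e(t)}$ minus the output rate. This setting includes multi-state servers and the randomly switching supply in Scenario 2 of [5].

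A *stationary causal policy* is any feed process that is jointly stationary with $(e,x)$ and for which $x(t)$ is conditionally independent of the future of $e$ given $e(t)$. It may use the whole past, it may randomize, and it is unrestricted above $B$.

The hedging policy with thresholds $z_e\ge0$ feeds maximally below $z_e$ and minimally above it. At $z_e$ it uses the admissible rate nearest to $\mu_e$.

**Theorem 4.1** *Given a stationary causal policy and $\alpha\in(0,1)$, let $z_e$ be an $\alpha$-quantile of $x(0)$ conditional on $e(0)=e$. The hedging policy with these thresholds, started at $\tilde x(0)=z_{e(0)}$, satisfies (5).*

**Proof.** See Appendix.

## 5 Ordering of Hedging Points for Dependent Holding Times

We return to the model of Section 2 and drop Assumption 1. This covers a server shared according to a schedule, as allowed in [5]. We say that one policy *dominates* another if, on every path of $s(t)$, it is starved only when the other is starved and in overflow only when the other is in overflow.

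**Theorem 5.1** *Let $0<z_1<z_0<B$ and $w=z_0-z_1$.*

*(a) If $\rho_0+\rho_1\le1$, the pair with both thresholds equal to $z_1+\rho_1w$ dominates $\mathbf z$.*

*(b) If $\rho_0=\rho_1$, that is, if $\mu=\lambda_{\min}+\lambda_{\max}$, the swapped pair $(z_1,z_0)$ dominates $\mathbf z$.*

*(c) In all other cases there is a periodic schedule for which $L(\mathbf z)=R(\mathbf z)=0$, while $L+R$ is bounded away from zero over all ordered pairs.*

**Proof.** See Appendix.

Thus, over all schedules, the convention $z_0\le z_1$ either costs nothing or has unbounded relative cost. The numbers $\rho_0$ and $\rho_1$ are the factors by which a buffer perturbation shrinks when $z_0$ and $z_1$ are crossed. The rates in Scenario 1 of [5] are $(\lambda_{\min},\lambda_{\max},\mu)=(6,12,20)$. They give $\rho_0=1/2$ and $\rho_1=4/7$, and so fall under (c).

## 6 Conclusions and Future Work

With independent holding times, two ordered hedging points come within a factor 2 of every feedback policy in both losses at once. The attainable pairs of factors are exactly those with $1/C_1+1/C_2\le1$. This supports the policy class of [5] well beyond exponential models. The guarantee concerns the best pair in the class, and does not assert that a gradient iteration finds it.

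The best constant in (6) lies in $[27/23,2]$ and remains open. It would also be useful to know what survives for weakly dependent holding times and for workcenters in series.

## Appendix

**Proof of Lemma 3.1.** The excess $(x-c)^+$ grows at rate at most $f_-$ in an OFF period. In an ON period it falls at rate $g_+$ until it vanishes. Induction gives (1).

Under Assumption 1 the sequence $W_n$ is tight [13], so (1) with $c=B$ shows that $x_k$ is tight. The cycle maps are i.i.d. and nondecreasing and $x_0=0$, so the trough laws increase stochastically, and hence so do the peak laws. Their limits are stationary because the maps are continuous.

An ON period that starts at a peak $y$ contains starved time $(Y-G(0,y))^+$ and overflow time $\min\{Y,(y-B)^+/g_+\}$. Both expectations are bounded and continuous in $y$. If $T_0$ and $T_1$ are the overflow times spent OFF and ON during the first $n$ cycles, then
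$$0\le f_-T_0-g_+T_1=(x_{2n}-B)^+\le W_n.$$
We have $E[W_n]=o(n)$, because $W_n$ is tight and $W_n/n\le f_-(X_1+\dots+X_n)/n$ is uniformly integrable. Since $f_-+g_+=\mu$, it follows that $E[T_0+T_1]=(\mu/f_-)E[T_1]+o(n)$. Finally, the total length of $\lfloor T/E[X+Y]\rfloor$ cycles differs from $T$ by $o(T)$ in $L^1$. This gives (2). ■

**Proof of Lemma 3.2.** Suppose first that $b\le B$. Put $w=b-a$ and
$$\theta_0(d)=\frac{d-f_-F(a,b)}{1-\rho_0},\qquad \theta_1(d)=\frac{d-g_-G(a,b)}{1-\rho_1}.$$
The speed bounds give $f_-F(a,b)\in[\rho_0w,w]$ and $g_-G(a,b)\in[\rho_1w,w]$. Let $d_0$ be the larger of these two numbers. At $d_0$, one $\theta_i$ vanishes and the other lies in $[0,d_0]$. So there is a largest $d\in[d_0,w]$ with $\theta_0(d)+\theta_1(d)\le d$. Set
$$z_0=a+\theta_0(d),\qquad z_1=a+d-\theta_1(d).$$
Then $a\le z_0\le z_1\le a+d\le b$, and either $d=w$ or $z_0=z_1$. Moreover,
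$$\tilde F(a,a+d)=\frac{\theta_0}{f_+}+\frac{d-\theta_0}{f_-}=F(a,b),\qquad \tilde G(a,a+d)=\frac{d-\theta_1}{g_-}+\frac{\theta_1}{g_+}=G(a,b).$$

Define $\chi(x)=x$ on $[0,a]$ and $\chi(x)=x-w+d$ on $[b,\infty)$. On $[a,b]$, define it by $\tilde F(a,\chi(x))=F(a,x)$.

The pair feeds maximally below $a$ and minimally above $a+d$. Hence the inequalities in (4) hold on subintervals of $[0,a]$. Those in (3) hold on subintervals of $[b,\infty)$, with equality on subintervals of $[B,\infty)$. Also $\hat F=F$ on subintervals of $[a,b]$, and $\hat G(a,b)=G(a,b)$. By additivity, it remains to show that, for $x\in[a,b]$,
$$\hat G(a,x)\ge G(a,x),\qquad\text{equivalently}\qquad\hat G(x,b)\le G(x,b).$$

*Case 1:* $\chi(x)\le z_0$. Then $\hat G(a,x)=\sigma_+\hat F(a,x)=\sigma_+F(a,x)\ge G(a,x)$.

*Case 2:* $\chi(x)\ge z_1$. Then $\hat G(x,b)=\sigma_-\hat F(x,b)=\sigma_-F(x,b)\le G(x,b)$.

*Case 3:* $z_0<\chi(x)<z_1$. Then $d=w$, and $b-\chi(x)=f_-\hat F(x,b)=f_-F(x,b)\le b-x$. Therefore $\hat G(a,x)=(\chi(x)-a)/g_-\ge(x-a)/g_-\ge G(a,x)$.

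If $b>B$, apply the construction to $\min\{a,B\}$ and $B$. Then (3) and the bound on $\chi$ are inherited. For (4), we may replace $x,y$ by $\min\{x,B\},\min\{y,B\}$, because $\hat F=F$ and $\hat G=G$ above $B$. ■

**Proof of Lemma 3.3.** The claim holds at $k=0$. Since $\tilde\varphi_k$ is nondecreasing, it suffices to show that $\tilde\varphi_k(\chi(x^+_{k-1}))\le\chi(x_k^+)$ and $\tilde\varphi_k(\chi(x^-_{k-1}))\ge\chi(x_k^-)$.

Consider an OFF period of length $X$.

- For $x=x^+_{k-1}$ and $y=x_k^+$, (3) gives $X\le F(x,y)\le\hat F(x,y)$. So the pair, started at $\chi(x)$, does not pass $\chi(y)$.
- For $x=x^-_{k-1}$ and $y=x_k^-$, (4) gives $X\ge F(x,y)\ge\hat F(x,y)$. So it reaches $\chi(y)$.

Consider an ON period of length $Y$.

- For $y=x^+_{k-1}$ and $x=x_k^+$, (3) gives $Y\ge G(x,y)\ge\hat G(x,y)$. So the pair, started at $\chi(y)$, falls at least to $\chi(x)$.
- For $y=x^-_{k-1}$ and $x=x^-_k$, there is nothing to prove if $x=0$. Otherwise (4) gives $Y=G(\varphi_k(y),y)\le G(x,y)\le\hat G(x,y)$. So it does not fall below $\chi(x)$. ■

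**Proof of Lemma 3.4.** Let $A_k$ be the event that $e_n=e$ and that $k$ is the largest index with $\varphi_{k,n}(m_k)>y$. It is determined by $e_k$ and $(e_j,\varphi_j)_{j>k}$. Therefore $P(A_k,\ y_k\ge m_k)\ge\beta P(A_k)$. On $A_k\cap\{y_k\ge m_k\}$ we have $y_n\ge\varphi_{k,n}(y_k)>y$. Summing over the disjoint events $A_k$ proves the first claim. The second is symmetric. ■

**Proof of Theorem 3.1.** We have $a\le b$, since $\pi_1$ stochastically dominates $\pi_0$. Let $n$ be odd. Nondecreasing maps commute with maxima and minima, so $x_n^+=\max_k\varphi_{k,n}(m_k)$. Likewise $x_n^-=\min_k\varphi_{k,n}(m_k)$, with $m_0$ replaced by $0$. We apply Lemma 3.4 twice, with constant $e_k$.

First let $y_k=\varphi_{0,k}(y_0)$, where $y_0\sim\pi_0$ is independent of the holding times. Then $P(y_k\ge m_k)\ge1-\alpha$. As $x_n^+\ge b$, Lemma 3.3 gives $\tilde x_n\le\chi(x_n^+)\le x_n^+$. Hence, for all $y$,
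$$P(\tilde x_n>y)\le\frac{P(V>y)}{1-\alpha}.$$
The function $y\mapsto E\min\{Y,(y-B)^+/g_+\}$ is nonnegative, continuous and nondecreasing, and it is the same for both policies. Integrating over its level sets and letting $n\to\infty$, we obtain the bound on $R$ from (2).

Next let $y_k=x_k$, the chain started empty. It is stochastically smaller than the stationary chain, so $P(x_k\le m_k)\ge\alpha$. This also holds at $k=0$ with $m_0=0$. Hence $P(x_n^-<y)\le P(x_n<y)/\alpha$ for all $y$. By Lemma 3.3 and (4),
$$\tilde G(0,\tilde x_n)\ge\hat G(0,x_n^-)\ge G(0,x_n^-).$$
The function $y\mapsto E(Y-G(0,y))^+$ is nonnegative, continuous and nonincreasing, so
$$E(Y-\tilde G(0,\tilde x_n))^+\le E(Y-G(0,x_n^-))^+\le\frac1\alpha E(Y-G(0,x_n))^+ .$$
Letting $n\to\infty$ gives the bound on $L$. Taking $\alpha=1/2$ gives (6). ■

**Proof of Theorem 3.2.** Fix $\alpha\in(0,1)$ and let $\eta\downarrow0$. All error terms below are uniform over hedging pairs. Put
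$$\delta=(\log(1/\eta))^{-1/2},\quad\varepsilon=\eta^2,\quad p=\eta^4,\quad h=\tfrac12,\quad K=h/\rho_1+\delta .$$
We take $B=1+\delta$ for (a) and $B=1+\eta/2$ for (b). Rescaling time and volume together gives any other $B$.

*Step 1: the system.* Write $\xi=f_-X$ and $\zeta=g_+Y$. Both equal $\varepsilon$, except that

- $\xi=\varepsilon+\eta$ with probability $(1-\alpha)p$ (a *nudge*, N);
- $\xi=\varepsilon+1$ with probability $\eta p$ (a *surge*, S);
- $\zeta=\varepsilon+K$ with probability $\alpha p$ (a *drain*).

Assumption 1 holds for small $\eta$. A cycle with $\xi=\zeta=\varepsilon$ is *ordinary*. Under any policy a cycle changes the trough by at least $\xi-\zeta$, so only drains can lower it. The benchmark $u$ has $u_0\equiv\lambda_{\min}$, and $u_1=\lambda_{\max}$ on $[\eta/2,h]$ and $u_1=\lambda_{\min}$ elsewhere.

Under any policy $g_+G(0,V)\ge V\ge\varepsilon$, so only drains cause starvation. By (2), $L$ and $R$ are policy-independent multiples of
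$$\bar L=\frac{\rho_1}{h}E(\varepsilon+K-g_+G(0,V))^+,\qquad \bar R=\frac{\alpha}{\eta\varepsilon}E\min\{\zeta,(V-B)^+\}.$$

*Step 2: the recent past.* Realize the stationary trough $x$, and its minimal-feed counterpart $W$, as monotone limits of paths started empty in the remote past. Let $V$ be the peak following $x$. With $e^\theta=\alpha/(2\eta)$,
$$E\,e^{\theta(\xi-\zeta)}=\big(1+p(\alpha/2+o(1))\big)\big(1-p(\alpha+o(1))\big)\le1.$$
The variable $W$ is the supremum of a random walk with steps $\xi-\zeta$. The supermartingale inequality (Kingman's bound) therefore gives $P(W>y)\le(2\eta/\alpha)^y$. In particular,
$$P(W>\delta)=o(1),\qquad P(W>1+\delta)=o(\eta).\tag{7}$$

Find the most recent cycle with a drain, and let $W^\circ$ be the value of $W$ at its start. Let $\omega$ be the word of nudges and surges in the subsequent cycles, in chronological order. Then $W^\circ$ is distributed as $W$ and is independent of $\omega$.

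The law of $\omega$ is that of independent draws of "stop", N and S, with odds $\alpha:(1-\alpha)(1-\alpha p):\eta(1-\alpha p)$. Hence $P(\omega=\emptyset)=\alpha+o(1)$, and two or more surges occur with probability $O(\eta^2)$. Up to errors $O(\eta^2)$,
$$P(\mathrm S\in\omega)=\eta/\alpha,\qquad P(\omega\text{ begins with S})=\eta,\qquad P(\omega=\mathrm S)=\alpha\eta.\tag{8}$$

Let $c=\min\{1/\rho_0-1,\,1-\rho_1\}$ and $n_0=\lceil2/(c\varepsilon)\rceil$. Call the past *regular* if the drain cycle has $\xi=\varepsilon$, and it and every later non-ordinary cycle have been followed immediately by $n_0$ ordinary cycles. The length of $\omega$ has bounded mean, so regularity fails with probability $O(pn_0)=O(\eta^2)$.

*Step 3: hedging pairs.* Let $\bar z=\max\{z_0,z_1\}<2$. An ordinary cycle that starts below $\bar z-\varepsilon/\rho_0$ raises the trough by at least $c\varepsilon$. So $n_0$ ordinary cycles bring the trough to at least $\bar z-\varepsilon/\rho_0$. Also $\bar R\ge(\alpha/\eta)P(x\ge B)$, because $V\ge x+\varepsilon$.

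If $\bar z\ge2\delta$, a regular past with a surge gives $x\ge1+\delta\ge B$. If $\bar z<2\delta$, then (1) and (7) give $g_+G(0,V)\le(2\delta+W+\xi)/\rho_1\to0$ in probability. Thus every pair satisfies
$$\bar R(\mathbf z)\ge1-o(1)\qquad\text{or}\qquad\bar L(\mathbf z)\ge1-o(1).\tag{9}$$
In case (b), a surge together with any other letter gives $x\ge1+\eta>B$. By (8), every pair then also satisfies
$$\bar R(\mathbf z)\ge1-\alpha^2-o(1).\tag{10}$$

*Step 4: the benchmark.* Under $u$, an ordinary cycle that starts in $[\eta,h-\varepsilon]$ raises the trough by $(1-\rho_1)\varepsilon$. A regular past with $\omega\ne\emptyset$ therefore gives $x\ge h-\varepsilon$, and so $g_+G(0,V)\ge K-o(1)$. Hence
$$\bar L(u)\le\alpha+o(1).\tag{11}$$

Since $V=x+\xi$ and the next cycle is ordinary with probability $1-O(p)$,
$$\bar R(u)\le(\alpha/\eta)\,P(x>B-\varepsilon)+O(\eta).$$
We discard the following events, each of probability $o(\eta)$:

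- the past is irregular;
- $\omega$ has two or more surges, or more than $\delta/(2\eta)$ nudges;
- $W^\circ>1+\delta$;
- $\omega$ has a surge and $W^\circ>\delta$.

If $\omega$ has no surge, (1) gives $x\le h+(1-h/\rho_1)^++\delta/2<1<B-\varepsilon$.

If $\omega$ begins with S, the peak before the drain is at most $h+\delta+\varepsilon$. At this level $g_+G(0,\cdot)\le K+\varepsilon$, so the drain empties the buffer. Ordinary cycles keep the trough at $0$, since $\varepsilon<\eta/2$. The surge lifts it to exactly $1$, after which only nudges change it, each by $\eta$. Thus $x\le1+\delta/2$, and $x=1$ if $\omega=\mathrm S$. By (8),
$$\bar R(u)\le1-\alpha+o(1)\ \text{ in case (a)},\qquad\bar R(u)\le1-\alpha^2+o(1)\ \text{ in case (b)}.\tag{12}$$

*Step 5: conclusion.* For (a), choose $\alpha\in(0,1)$ with $C_1\alpha<1$ and $C_2(1-\alpha)<1$, and compare (9) with (11) and (12).

For (b), choose $\gamma$ so that $L+\gamma R$ is proportional to $\alpha^2\bar L+\bar R$. By (9) and (10), this is at least $1-o(1)$ for every pair. For $u$ it is at most $\alpha^3+1-\alpha^2+o(1)$, which is $23/27+o(1)$ at $\alpha=2/3$. ■

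**Proof of Proposition 3.1.** Take $(\lambda_{\min},\lambda_{\max},\mu)=(1,2,3)$, $B=3$, $X\equiv2$, and $Y$ uniform on $\{1,2\}$. Feed maximally during the second time unit of an ON period, and during the first time unit of an OFF period that starts empty. Otherwise feed minimally. Every peak is $3$, every trough is $1$ or $0$, and $L=R=0$.

Suppose a pair has $\max\{z_0,z_1\}>1$. A cycle with $Y=1$ strictly raises every trough in $[0,1]$, uniformly by continuity. A fixed number of such cycles therefore produces a peak above $3$, so $R>0$.

Suppose instead that $\max\{z_0,z_1\}\le1$. The stationary value of $W$ is $0$ with positive probability, so by (1) the stationary peak is at most $3$ with positive probability. Then $Y=2$ empties the buffer. The next peak is at most $5/2$, and $G(0,5/2)\le7/4<2$. So $L>0$. ■

**Proof of Theorem 4.1.** Let $\varphi_{r,t}(y)$ be the content at time $t$ under minimal feed, starting from $y$ at time $r$. It is nondecreasing in $y$ and continuous in $(r,y)$. Every policy satisfies $x(t)\ge\varphi_{r,t}(x(r))$.

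Fix $t$, and let $\tau=\sup\{r\le t:\tilde x(r)\le z_{e(r)}\}$; this set contains $0$. The hedging policy feeds minimally on $(\tau,t]$, so $\tilde x(t)=\varphi_{\tau,t}(\tilde x(\tau))$. Also $\tilde x(\tau)\le\max\{z_{e(\tau^-)},z_{e(\tau)}\}$. With probability 1, $e$ has finitely many jumps in $[0,t]$ and none at its endpoints. Therefore
$$\tilde x(t)\le\sup\{\varphi_{r,t}(z_{e(r)}):\ r=kt2^{-j},\ 0\le k\le2^j,\ j\ge1\}.$$
Apply Lemma 3.4 to $x$ on each dyadic grid and let $j\to\infty$. This gives $P(\tilde x(t)>y)\le P(x(t)>y)/(1-\alpha)$. Letting $y\uparrow B$ proves the bound on $R$.

The symmetric argument with maximal feed bounds $P(\tilde x(t)<y,\ e(t)=e)$. Letting $y\downarrow0$ gives
$$P(\tilde x(t)=0,\ e(t)=e)\le P(x(t)=0,\ e(t)=e)/\alpha .$$
At an empty buffer in state $e$, the hedging policy loses throughput at rate $(\mu_e-\lambda_{\max,e})^+$, and every policy loses at least this much. Summing over $e$ proves the bound on $L$. ■

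**Proof of Theorem 5.1.** Along a path, let $q=G(0,x)$ and $r=F(x,B)$, the latter negative above $B$. In an OFF period, $\dot q=\sigma(x)$ and $\dot r=-1$. In an ON period, $\dot q=-1$ and $\dot r=1/\sigma(x)$ while $x>0$, and both derivatives vanish while $x=0$. For a hedging pair, $\sigma=\sigma_+$ below both thresholds and $\sigma=\sigma_-$ above both. Between them, $\sigma$ equals $\sigma_{\rm inv}=f_+/g_+$ for an inverted pair and $\sigma_{\rm ord}=f_-/g_-$ for an ordered one.

For (a) and (b), let a tilde mark the proposed ordered pair. It suffices to show that, off the thresholds,
$$\tilde q<q\ \Rightarrow\ \tilde\sigma(\tilde x)\ge\sigma(x),\qquad\quad\tilde r<r\ \Rightarrow\ \tilde\sigma(\tilde x)\le\sigma(x).\tag{13}$$
Indeed, $\tilde z_0\le z_0$ gives $\tilde F(0,B)\ge F(0,B)$. Hence $\tilde r\ge r$ initially, and $\tilde r<r$ forces $\tilde x>0$. Similarly, $\tilde q=q$ initially, and $\tilde q<q$ forces $x>0$. By (13), each of $\tilde q-q$ and $\tilde r-r$ has a nonnegative derivative almost everywhere on the set where it is negative. Both therefore stay nonnegative, which gives dominance.

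*(a)* Let $y=z_1+\rho_1w$, so that $y\le z_0-\rho_0w$. Then $\tilde G(0,y)=G(0,z_0)$ and $\tilde F(y,B)\ge F(z_1,B)$. So $\tilde q<q$ implies $\tilde x<y$ or $x>z_0$, that is, $\tilde\sigma(\tilde x)=\sigma_+$ or $\sigma(x)=\sigma_-$. Likewise $\tilde r<r$ implies $\tilde x>y$ or $x<z_1$. This proves (13).

*(b)* Here $\sigma_{\rm ord}=\sigma_{\rm inv}$, so $\tilde\sigma$ and $\sigma$ are the same nonincreasing function. The swapped pair has smaller speeds between the thresholds and equal speeds elsewhere. So $\tilde q<q$ implies $\tilde x<x$, and $\tilde r<r$ implies $\tilde x>x$. This proves (13).

*(c)* Since $\rho_0\ne\rho_1$, we can choose $\sigma_-<c_1<\sigma_{\rm inv}<c_2<\sigma_+$ with $\sigma_{\rm ord}\notin[c_1,c_2]$. For a large integer $j$, a *$c$-block* consists of $j^2$ cycles with $X=1/j$ and $Y=c/j$.

Suppose a pair has $\sigma\ge c+\kappa$ below a level $y\in[0,B]$ and $\sigma\le c-\kappa$ above it, with $\kappa>0$. Each cycle of the block moves $x$ by $O(1/j)$. A cycle that stays below $y$ raises $q$ by at least $\kappa/j$. A cycle that starts above $y$ lowers $q$ by at least $\kappa/j$ or empties the buffer. Hence a block that starts in $[0,2B]$ ends at $y+O(1/j)$, and a block that starts empty never exceeds $y+O(1/j)$. For $c=c_1,c_2$, one value of $\kappa$ works for all pairs, so these errors are uniform.

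For $\mathbf z$, this level is $z_0$ in a $c_1$-block and $z_1$ in a $c_2$-block. For an ordered pair it is the *same* level $y\in\{\tilde z_0,\tilde z_1\}$ in both blocks.

One period of the schedule consists of

1. a $c_1$-block;
2. ON time until the buffer under $\mathbf z$ empties;
3. a $c_2$-block;
4. OFF time until the buffer under $\mathbf z$ reaches $B$;
5. ON time until it empties again.

Under $\mathbf z$, the blocks stay below $B$. The first trough of each block is positive because $c_i<\sigma_+$ and $z_1>0$, and later troughs are positive by monotonicity. Thus $L(\mathbf z)=R(\mathbf z)=0$.

Now consider an ordered pair during any one period. If it starts either block above $2B$, it spends time at least $B/\mu$ in overflow. Otherwise, up to errors $O(1/j)$:

- part 2 lasts $(z_1+\rho_1w)/g_-$, and the pair empties after time $y/g_-$;
- part 4 lasts $(B-z_0+\rho_0w)/f_-$, and the pair reaches $B$ after time $(B-y)/f_-$.

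Consequently,
$$g_-(\text{starved time})+f_-(\text{overflow time})\ge(\rho_0+\rho_1-1)w-O(1/j).$$
For large $j$, the right side is a positive constant independent of the pair and of the period. ■
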